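\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathcal R}
\newcommand{\msc}{\mu_{\mathrm{sc}}}

\begin{document}
\title{Optimal One-Way Compression of Deformed Gaussian Wigner Matrices Before Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties observe $B_j=A_j+\theta_juu^*$, $j=1,2$, where the $A_j$ are independent $N\times N$ Gaussian Wigner matrices, $u$ is uniform on the unit sphere, and the known amplitudes satisfy $\theta_1,\theta_2<1<\theta_1^2+\theta_2^2$. The first party sends one message, after which the second must output a vector correlated with $u$. We characterize the least message length up to $o(N^2)$. It is the cost of describing, to a specific mean square error, the matrix that weights the eigenvectors of $B_1$ by the overlap law of Haddadi and Amini. In an explicit region bordering the curve $\theta_1^2+\theta_2^2=1$ we evaluate this cost in closed form. When $N\to\infty$ and then $\theta_1\uparrow1$, with $\theta_2$ bounded away from zero, we show that sending quantized leading eigenvectors is optimal, including the constant. For $\theta_1=\theta_2=1-\epsilon$ the cost in this limit is $(2.455\ldots+o(1))\,\epsilon^5N^2$ nats. The lower bounds hold for arbitrary encoders and decoders.
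\end{abstract}

\begin{IEEEkeywords}
Spiked Wigner model, eigenvector overlap, weak recovery, one-way communication, rate--distortion function, free entropy.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a unit vector $u\in\mathbb R^N$ is observed through $B=A+\theta uu^*$, where $A$ is Wigner noise. For $\theta>1$ the leading eigenvector of $B$ is correlated with $u$, and for $\theta<1$ it is not \cite{Benaych}. Haddadi and Amini \cite{HA} pointed out that the eigenvectors remain informative as a group when $\theta<1$. An eigenvector with eigenvalue near $x$ carries, on average, a fraction $p(x;\theta)/N$ of the energy of $u$, where
\begin{equation}\label{p}
p(x;\theta)=\frac1{1-\theta x+\theta^2}.
\end{equation}
The leading $cN$ eigenvectors therefore capture a fraction $\mathcal P(\theta;c)>c$ of that energy. They proposed this subspace as an estimate of the signal before phase transition.

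We ask how much better any other summary of $B$ can be. To compare summaries of different kinds, we measure their size in nats and their value by what they allow a second observer to do. This observer holds another noisy copy of the signal, also below the transition. The two copies together are above it. How long must a summary of the first copy be for the second observer to find a vector correlated with $u$?

For Gaussian noise and uniform $u$, we show that the answer is governed by \eqref{p}. Weight the eigenvectors of the first matrix by $p$ to form a matrix $C$. Up to $o(N^2)$, the least message length is the cost of describing $C$ with normalized mean square error
\begin{equation}\label{Dstar}
D_*=\frac1{1-\theta_1^2}-\frac1{\theta_2^2},
\end{equation}
where $\theta_1$ and $\theta_2$ are the amplitudes of the sender and the receiver.

We evaluate this cost in two regimes. When $D_*$ is at most an explicit constant $D_0(\theta_1)$, it equals
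\begin{equation}\label{closed}
N^2\left(\frac14\log\frac{\theta_1^2\theta_2^2(1-\theta_1^2)}{\theta_1^2+\theta_2^2-1}-\frac{\theta_1^2}2\right)+o(N^2).
\end{equation}
When $N\to\infty$ and then $\theta_1\uparrow1$, with $\theta_2$ bounded away from zero, the cost divided by $N^2$ is asymptotic to
\begin{equation}\label{critical}
\frac{\theta_2^{-2}-1}{2\kappa\,p(2;\theta_1)^2},
\qquad
\kappa:=\max_{0<\delta<1}\frac{\delta^2}{-\log(1-\delta)}=0.4072\ldots
\end{equation}
This value is attained by sending leading eigenvectors, each at about $0.906$ bits per coordinate. In this limit, then, no summary is more economical than the one proposed in \cite{HA}.

Section \ref{sec:prior} fixes the model and reviews earlier work. Section \ref{sec:main} states the results. All proofs are in the appendices.

\section{Prior Art}\label{sec:prior}

We consider the observations
\begin{equation}\label{model}
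B_j=A_j+\theta_juu^*,\qquad j=1,2,
\end{equation}
under the following assumptions:

(i) $A_1$ and $A_2$ are GOE matrices, that is, real symmetric with density proportional to $\exp(-\frac N4\Tr A^2)$.

(ii) $u$ is uniform on $\mathbb S^{N-1}$, and $u,A_1,A_2$ are independent.

(iii) $\theta_1,\theta_2\in(0,1)$ are known and independent of $N$, and $\theta_1^2+\theta_2^2>1$.

We write $\tau=\frac1N\Tr$ and $\|X\|_2^2=\tau(X^2)$ for symmetric $X$. The operator norm is $\|X\|$, and $|x|$ is the length of a vector. Logarithms are natural, and $A$ always denotes a GOE matrix. The semicircle law on $[-2,2]$ is $\msc$, with quantiles $\gamma_i$ defined by $\msc([\gamma_i,2])=i/N$. The semicircle law and the absence of outliers give the following.

\begin{theorem}[\cite{Feral,Benaych}]\label{th:bulk}
For $0\le\theta<1$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $A+\theta uu^*$ satisfy $\max_i|\lambda_i-\gamma_i|\to0$ in probability.
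\end{theorem}

The energy fraction found in \cite{HA} is
\begin{equation}\label{P}
\mathcal P(\theta;c)=\int_m^2p(x;\theta)\,d\msc(x),\qquad \msc([m,2])=c.
\end{equation}
Related overlap formulas appear in \cite{Allez}, and Noiry \cite{Noiry} proved \eqref{p} for averages over short spectral windows. As observed in \cite{HA}, $p(x;\theta)=\sum_k\theta^kU_k(x/2)$, where the Chebyshev polynomials $U_k(x/2)$ are orthonormal for $\msc$. Hence, for $\theta<1$,
\begin{equation}\label{moments}
\int p\,d\msc=1,\qquad \int p^2\,d\msc=\frac1{1-\theta^2}.
\end{equation}

Without a communication constraint, the limits of detection and estimation are well understood; see \cite{Perry,Lelarge}, and \cite{Yang} for several views. In \eqref{model}, $(\theta_1B_1+\theta_2B_2)/\sqrt{\theta_1^2+\theta_2^2}$ is a sufficient statistic with amplitude $\sqrt{\theta_1^2+\theta_2^2}$. Assumption (iii) thus says that each party is below the transition while the pair is above it.

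Inference from a one-way message and side information goes back at least to \cite{Ahlswede}. One-round principal component analysis based on local leading eigenvectors is analyzed in \cite{Garber,Fan}. The gap between the local and pooled transitions, where these methods fail, is noted in \cite{Li}. Communication and memory lower bounds for worst-case inputs appear in \cite{Boutsidis,Price}, including bounds quadratic in the dimension in \cite{Price}. These works do not give the leading-order cost of recovery inside the gap, which is our subject.

We use three further known results.

\begin{theorem}[\cite{Pastur,Biane,Knowles}]\label{th:pastur}
Fix $\sigma>0$. Let $\Lambda=\Lambda_N$ be deterministic symmetric matrices of bounded norm, and let $z=z_N$ stay in a compact subset of the upper half-plane $\mathbb C^+$. There is a unique $w\in\mathbb C^+$ with $w+\sigma^2\tau((w-\Lambda)^{-1})=z$. The matrix
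\[
\Delta=(z-\Lambda-\sigma A)^{-1}-(w-\Lambda)^{-1}
\]
satisfies $\tau(\Delta)\to0$ and $x^*\Delta x\to0$ in probability, for any deterministic unit vectors $x=x_N$.
\end{theorem}

Let $W_2$ denote the quadratic Wasserstein distance. A Stein kernel of a centered random vector $\xi$ is a matrix function $S$ with $\E\langle\xi,\nabla\varphi(\xi)\rangle=\E\Tr(S(\xi)\nabla^2\varphi(\xi))$ for all smooth test functions $\varphi$.

\begin{theorem}\label{th:transport}
(a) \cite{Talagrand} Every law $\pi$ satisfies $W_2^2(\pi,\mathcal N(0,\Sigma))\le2\|\Sigma\|\,\mathrm{KL}(\pi\,\|\,\mathcal N(0,\Sigma))$.

(b) \cite[Prop.~3.1]{LNP} If $\xi\sim\pi$ has Stein kernel $S$, then $W_2^2(\pi,\mathcal N(0,I))\le\E\|S(\xi)-I\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.
\end{theorem}

\begin{theorem}[\cite{Rogers}]\label{th:rogers}
For fixed $t>1$, a ball of radius $t$ in $\mathbb R^n$ can be covered by $O(n^{5/2}t^n)$ unit balls.
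\end{theorem}

\section{Main Results}\label{sec:main}

A \emph{scheme} consists of a message $M=\phi(B_1,\omega)\in\{1,\dots,K_N\}$ and a unit vector $\hat u=\psi(M,B_2,\omega)$. Here $\phi$ and $\psi$ are arbitrary measurable maps, and $\omega$ is a shared random seed independent of $(u,A_1,A_2)$. The \emph{rate} is $r_N=N^{-2}\log K_N$. The scheme achieves \emph{weak recovery} if $\liminf_N\E\langle\hat u,u\rangle^2>0$.

Let $v_1,\dots,v_N$ be the eigenvectors of $B_1$, in decreasing order of eigenvalue. Define
\begin{equation}\label{C}
C=\sum_{i=1}^Np(\gamma_i;\theta_1)\,v_iv_i^*,
\qquad
\R_N(D)=-\frac1{N^2}\log\sup_H\Prob\big(\|C-H\|_2^2\le D\big),
\end{equation}
where $H$ ranges over deterministic symmetric matrices. The matrix $C$ is a uniformly random rotation of a fixed diagonal matrix. So $\R_N$ is a geometric quantity: it records the largest share of this orbit that fits in one ball.

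\begin{theorem}\label{th:main}
Assume (i)--(iii), let $D_*$ be as in \eqref{Dstar}, and fix $\eta>0$.

(a) Every scheme with $r_N\le\R_N(D_*)-\eta$ has $\E\langle\hat u,u\rangle^2\to0$.

(b) Some scheme with $r_N\le\R_N(D_*)+\eta$ achieves weak recovery.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\begin{remark}
The value $D_*$ has a simple explanation. Given $B_1$, the signal is nearly Gaussian with covariance $C/N$. A receiver with prior $\mathcal N(0,\hat C/N)$ has its transition at $\theta_2^2\|\hat C\|_2^2=1$. If $\hat C$ is a conditional mean of $C$, then $\|\hat C\|_2^2$ equals $\|C\|_2^2$ minus the mean square error. The difficulty in (a) is that an arbitrary message can leave a posterior far from Gaussian. Lemma \ref{lem:pin} removes this obstacle at a cost of $O(N^{3/2})$ nats.
\end{remark}

To evaluate the threshold, define
\begin{equation}\label{D0}
D_0(\theta)=\max_{t>1}\frac{\theta^2(t^2-1)}{\big[(1+\theta^2+2\theta t)^2-\theta^2(t^2-1)\big](t+\theta)^2(1+\theta t)^2}>0.
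\end{equation}

\begin{theorem}\label{th:closed}
Under (i)--(iii), for every $D>0$,
\begin{equation}\label{slb}
\liminf_{N\to\infty}\R_N(D)\ge\frac14\log\frac{\theta_1^2}D-\frac{\theta_1^2}2.
\end{equation}
If $D\le D_0(\theta_1)$, then $\R_N(D)$ converges to the right-hand side. In particular, the least message length is given by \eqref{closed} whenever $D_*\le D_0(\theta_1)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:closed}.\end{proof}

\begin{remark}
Under (iii), $D_*$ ranges over $(0,\theta_1^2/(1-\theta_1^2))$. Since $D_0(\theta)\sim\theta^2$ as $\theta\to0$, the closed form covers almost all of this range for a weak sender. It covers less for a strong sender: $D_0\approx0.0024$ when $\theta_1^2=1/2$.
\end{remark}

We now turn to the subspace of \cite{HA}. For $c,\delta\in(0,1)$, the \emph{eigenvector encoder} works as follows. For each $i\le cN$, the seed supplies an independent list of $\lceil(1-\delta)^{-N/2}\rceil$ independent uniform unit vectors. The encoder sends the index of the vector $\hat v_i$ in that list which maximizes $\langle\hat v_i,v_i\rangle^2$. Its rate tends to $\frac c2\log\frac1{1-\delta}$.

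\begin{theorem}\label{th:crit}
Assume (i)--(iii), and put $\chi=\theta_2^{-2}-1$ and $\epsilon=1-\theta_1$.

(a) The eigenvector encoder, with a suitable decoder, achieves weak recovery if
\begin{equation}\label{suff}
\delta^2\big(\mathcal P(\theta_1;c)-c\big)^2>c\chi.
\end{equation}

(b) For all admissible amplitudes, $\liminf_N\R_N(D_*)\ge\chi\epsilon^4/96$.

(c) Fix $\theta_0\in(0,1)$. As $\epsilon\to0$, uniformly in $\theta_2\in[\theta_0,1)$, both $\liminf_N\R_N(D_*)$ and $\limsup_N\R_N(D_*)$ equal
\[
(1+o(1))\frac{\chi\epsilon^4}{2\kappa}.
\]
The eigenvector encoder attains this rate, with $\delta=0.7153\ldots$ the maximizer in \eqref{critical} and $c=(1+\sqrt\epsilon)\chi\epsilon^4/\delta^2$.
\end{theorem}
\begin{proof}See Appendix \ref{app:crit}.\end{proof}

\begin{remark}
A natural benchmark is the Gaussian test channel $B_1\mapsto B_1+\sigma A$, which treats the entries as an ordinary Gaussian source. Its information rate is $\frac14\log(1+\sigma^{-2})$, and it keeps the pair above the transition when $\theta_1^2/(1+\sigma^2)+\theta_2^2>1$. For $\theta_1=\theta_2=1-\epsilon$ this requires a rate asymptotic to $\epsilon/2$. The optimal rate is asymptotic to $\epsilon^5/\kappa$.
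\end{remark}

\begin{remark}
Our decoder is spectral, but our encoders search exponentially large lists. Outside the regimes of Theorems \ref{th:closed} and \ref{th:crit}(c), we do not evaluate $\R_N(D_*)$. We prove that it converges only when $D_*\le D_0(\theta_1)$; the other statements do not need convergence.
\end{remark}

\appendices

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Put $p_\pm=(1\mp\theta_1)^{-2}$, and let $\mathcal K$ be the convex set of symmetric matrices with spectrum in $[p_-,p_+]$. Then $C\in\mathcal K$. By \eqref{moments}, the deterministic numbers $\tau(C)$ and $\|C\|_2^2$ satisfy
\begin{equation}\label{Cmom}
\tau(C)\to1,\qquad\|C\|_2^2\to D_*+\theta_2^{-2}.
\end{equation}
Theorem \ref{th:rogers} in dimension $N(N+1)/2$ gives, for fixed $0<D'<D$,
\begin{equation}\label{cont}
\R_N(D)\le\R_N(D')\le\R_N(D)+\tfrac14\log(D/D')+o(1).
\end{equation}
Write $\Gamma_\Sigma=\mathcal N(0,\Sigma/N)$, and let $\pi_B$ be the law of $u$ given $B_1=B$. We need four lemmas, proved in Appendices \ref{app:post}--\ref{app:dec}.

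\begin{lemma}\label{lem:post}
There are sets $\mathcal G_N$ with $\Prob(B_1\in\mathcal G_N)\to1$ and $\sup_{B\in\mathcal G_N}W_2(\pi_B,\Gamma_{C(B)})\to0$.
\end{lemma}

\begin{lemma}\label{lem:pin}
There is a constant $L=L(\theta_1)$ with the following property. For every law $\nu_0$ of $B$, there is a law $\nu$ with $d\nu/d\nu_0\le\exp(LN^{3/2})$ such that $\hat C=\int C(B)\,d\nu(B)$ satisfies
\[
W_2^2\Big(\int\Gamma_{C(B)}\,d\nu(B),\ \Gamma_{\hat C}\Big)\le LN^{-1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:imp}
Let $\hat C=\hat C_N\in\mathcal K$ be deterministic, with $\limsup\theta_2^2\|\hat C\|_2^2<1$. Let $\pi=\pi_N$ be laws on $\mathbb S^{N-1}$ with $W_2(\pi,\Gamma_{\hat C})\to0$. If $u\sim\pi$ is independent of $A$, then $\E\langle\psi(A+\theta_2uu^*),u\rangle^2\to0$ for all maps $\psi=\psi_N$ into $\mathbb S^{N-1}$. The same holds along subsequences.
\end{lemma}

\begin{lemma}\label{lem:dec}
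Fix $0<D<D_*$. There are a constant $c_0>0$ and a decoder $\psi$ such that, for every symmetric matrix $H=H(B_1,\omega)$,
\[
\Prob\big(\|C-H\|_2^2\le D,\ \langle\psi(H,B_2),u\rangle^2<c_0\big)\to0.
\]
\end{lemma}

\subsection{The lower bound}

Suppose that $\E\langle\hat u,u\rangle^2\ge2\rho>0$ along a subsequence, and work along it. For each $N$, fix a seed for which this inequality holds. Let
\[
s(B)=\E\big[\langle\hat u,u\rangle^2\mid B_1=B\big].
\]
Then $\Prob(s(B_1)\ge\rho)\ge\rho$. For large $N$ there is therefore a message $m$ such that
\[
\mathcal S=\{B\in\mathcal G_N:\ \phi(B)=m,\ s(B)\ge\rho\}
\]
has probability at least $\rho/(2K_N)$.

Apply Lemma \ref{lem:pin} to the law $\nu_0$ of $B_1$ conditioned on $\mathcal S$, and put $\pi=\int\pi_B\,d\nu(B)$. Lemmas \ref{lem:post} and \ref{lem:pin} and the convexity of $W_2^2$ give $W_2(\pi,\Gamma_{\hat C})\to0$.

Given $u$, the matrices $B_1$ and $B_2$ are independent. So under the prior $\pi$, the single estimator $\psi(m,\cdot)$ has mean squared overlap $\int s\,d\nu\ge\rho$. Lemma \ref{lem:imp} forces $\liminf\|\hat C\|_2^2\ge\theta_2^{-2}$. By \eqref{Cmom},
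\[
\int\|C-\hat C\|_2^2\,d\nu=\|C\|_2^2-\|\hat C\|_2^2\le D_*+o(1).
\]
Fix $D>D_*$. Markov's inequality and the bound on $d\nu/d\nu_0$ give
\[
\Prob\big(\|C-\hat C\|_2^2\le D\big)\ge\Big(1-\frac{D_*}D-o(1)\Big)\frac{\rho}{2K_N}\,e^{-LN^{3/2}}.
\]
Since $\hat C$ is deterministic, $\R_N(D)\le r_N+o(1)$. For $D$ close enough to $D_*$, this and \eqref{cont} contradict $r_N\le\R_N(D_*)-\eta$.

\subsection{The upper bound}

By \eqref{cont}, choose $D<D_*$ with $\R_N(D)\le\R_N(D_*)+\eta/2$ for large $N$. Choose $H_0$ with
\[
q:=\Prob(\|C-H_0\|_2^2\le D)\ge\tfrac12e^{-N^2\R_N(D)}.
\]
Let the seed supply $K_N=\lceil N/q\rceil$ matrices $O_jH_0O_j^*$, with independent Haar orthogonal $O_j$. For every value of $C$, each of them lies within squared distance $D$ of $C$ with probability $q$. The encoder sends the index of the nearest one, which is within that distance with probability at least $1-e^{-N}$. Lemma \ref{lem:dec} gives weak recovery, and $r_N\le\R_N(D)+o(1)$. \hfill$\square$

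\section{Proof of Theorem \ref{th:closed}}\label{app:closed}

The argument is a matrix version of the Shannon lower bound \cite{Berger}, with Voiculescu's free entropy \cite{Voiculescu} in place of differential entropy. We compute the required volume directly. Write $\theta=\theta_1$, $a=1+\theta^2$, $p=p(\cdot\,;\theta)$ and $n=N(N+1)/2$. The equality case rests on the following lemma, proved in Appendix \ref{app:deconv}.

\begin{lemma}\label{lem:deconv}
If $0<D\le D_0(\theta)$, there are deterministic symmetric matrices $H=H_N$ with $\max_i|\lambda_i(H+\sqrt DA)-p(\gamma_i)|\to0$ in probability.
\end{lemma}

Normalize Lebesgue measure on symmetric matrices so that a $\|\cdot\|_2$-ball $\mathbb B(H,t)$ has volume $t^n$. Integration in polar coordinates shows that the GOE density is
\[
\varphi(X)=\exp\big(-\tfrac{N^2}4(\|X\|_2^2-1)+o(N^2)\big).
\]
Let $\mathcal T=\{X:\max_i|\lambda_i(X)-p(\gamma_i)|\le\eta_N\}$, where $\eta_N\to0$ sufficiently slowly. By Theorem \ref{th:bulk}, $(a-\theta A)^{-1}\in\mathcal T$ with probability tending to one.

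Inversion of symmetric matrices has Jacobian $|\det X|^{-(N+1)}$. Hence $(a-\theta A)^{-1}$ has density
\[
\varphi\big((a-X^{-1})/\theta\big)\,\theta^{-n}\,|\det X|^{-(N+1)}.
\]
Uniformly on $\mathcal T$, we have $\|(a-X^{-1})/\theta\|_2\to1$ and
\[
\frac1N\log\det X\to\int\log p\,d\msc=-\frac{\theta^2}2.
\]
The integral follows from $\log p(2\cos t)=2\sum_{k\ge1}\theta^k\cos(kt)/k$, since $\msc$ corresponds to $\pi^{-1}(1-\cos2t)\,dt$ on $[0,\pi]$. The density is thus constant on $\mathcal T$ up to a factor $e^{o(N^2)}$, and
\begin{equation}\label{volT}
\log\vol\mathcal T=\tfrac{N^2}2(\log\theta-\theta^2)+o(N^2).
\end{equation}

A uniform element of $\mathcal T$ is rotation invariant. Replacing its eigenvalues by the $p(\gamma_i)$ moves it by at most $\eta_N$ and produces a copy of $C$. So for every $H$,
\begin{equation}\label{sandwich}
\frac{\vol\big(\mathcal T\cap\mathbb B(H,\sqrt D-\eta_N)\big)}{\vol\mathcal T}
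\le\Prob(\|C-H\|_2^2\le D)\le\frac{(\sqrt D+\eta_N)^n}{\vol\mathcal T}.
\end{equation}
The right inequality and \eqref{volT} prove \eqref{slb}.

Now let $D'<D\le D_0(\theta)$, and take $H$ from Lemma \ref{lem:deconv} with parameter $D'$. If $\eta_N\to0$ slowly enough, then with probability tending to one $H+\sqrt{D'}A$ lies in
\[
\mathcal T\cap\big\{X:\ \big|\|X-H\|_2-\sqrt{D'}\big|\le\eta_N\big\}.
\]
Its density on this set is $(D')^{-n/2}e^{o(N^2)}$, so the set has volume $(D')^{n/2}e^{o(N^2)}$. For large $N$ the set lies in $\mathbb B(H,\sqrt D-\eta_N)$. The left inequality in \eqref{sandwich} gives
\[
\limsup_N\R_N(D)\le\tfrac14\log(\theta^2/D')-\theta^2/2.
\]
Let $D'\uparrow D$. \hfill$\square$

\section{Proof of Theorem \ref{th:crit}}\label{app:crit}

\subsection{The eigenvector encoder}

For a uniform unit vector $y$ and fixed $t\in(0,1)$, we have $\Prob(y_1^2\ge t)=(1-t)^{N/2}e^{o(N)}$. Hence $\langle\hat v_i,v_i\rangle^2\to\delta$ in probability. Given $B_1$, the $\hat v_i$ are independent, and by symmetry
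\[
\E[\hat v_i\hat v_i^*\mid B_1]=\delta_Nv_iv_i^*+(1-\delta_N)I/N
\]
for a deterministic sequence $\delta_N\to\delta$. In particular, $\E\langle\hat v_i,\hat v_j\rangle^2=(1-\delta_N^2)/N$ for $i\ne j$.

Let $k=\lfloor cN\rfloor$, $\mathcal P=\mathcal P(\theta_1;c)$ and $T=\sum_{i\le k}\hat v_i\hat v_i^*-(k/N)I$. Then
\[
\tau(T)=0,\qquad\E\|T\|_2^2\le c,\qquad\E\,\tau(TC)\to\delta(\mathcal P-c).
\]
The receiver forms $H=I+c^{-1}\delta(\mathcal P-c)T$. Since $\|C-I\|_2^2\to D_*+\chi$,
\[
\limsup_N\E\|C-H\|_2^2\le D_*+\chi-\delta^2(\mathcal P-c)^2/c.
\]
Under \eqref{suff}, the right side is less than $D_*$. By Markov's inequality, $\Prob(\|C-H\|_2^2\le D)$ is then bounded away from zero for some $D<D_*$. Lemma \ref{lem:dec} proves (a).

For a fixed seed, $H$ takes at most $K_N$ values, so this probability is at most $K_Ne^{-N^2\R_N(D_*)}$. Thus \eqref{suff} also implies
\begin{equation}\label{Rupper}
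\limsup_N\R_N(D_*)\le\frac c2\log\frac1{1-\delta}.
\end{equation}
Take $\delta$ and $c$ as in (c). The cutoff in \eqref{P} satisfies $2-m=O(c^{2/3})=O(\epsilon^{8/3})$, uniformly in $\theta_2\ge\theta_0$. Therefore
\[
\frac{\mathcal P}c\ge p(m;\theta_1)=\frac1{\epsilon^2+\theta_1(2-m)}=\epsilon^{-2}\big(1-O(\epsilon^{2/3})\big).
\]
So \eqref{suff} holds for small $\epsilon$, and the right side of \eqref{Rupper} equals $(1+\sqrt\epsilon)\chi\epsilon^4/(2\kappa)$.

\subsection{The lower bounds}

For a symmetric matrix $Y$, write $Y^\circ=Y-\tau(Y)I$. Put $\chi_N=\|C^\circ\|_2^2-D_*$, which tends to $\chi>0$. If $\|C-H\|_2^2\le D_*$, then $\|C^\circ-H^\circ\|_2^2\le D_*$, and so
\[
2\tau(H^\circ C)\ge\chi_N+\|H^\circ\|_2^2.
\]
For large $N$ this requires $H^\circ\neq0$, and it gives $\tau(XC)\ge\sqrt{\chi_N}$ for $X=H^\circ/\|H^\circ\|_2$. Consequently
\begin{equation}\label{reduce}
e^{-N^2\R_N(D_*)}\le\sup_{\tau(X)=0,\ \|X\|_2=1}\Prob\big(\tau(XC)\ge\sqrt{\chi_N}\big).
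\end{equation}

As a function of the rotation that defines $C$, which we may take in $SO(N)$, $\tau(XC)$ has mean zero. It is Lipschitz for the Frobenius distance with constant $\ell=2\epsilon^{-2}N^{-1/2}$. Such a function exceeds $t$ with probability at most $\exp(-(N-2)t^2/(24\ell^2))$ \cite[Thm.~5.17]{Meckes}. This proves (b).

The sharp constant comes from the next lemma, proved in Appendix \ref{app:tail}.

\begin{lemma}\label{lem:tail}
Let $0<b\le1/10$ and $0<s\le b^4$. Let $F$ be a uniformly random rotation of a fixed symmetric matrix, with $0\preceq F\preceq I$ and $\tau(F)\le b^8$. For $N$ larger than an absolute constant and every symmetric $X$ with $\tau(X)=0$ and $\|X\|_2=1$,
\[
\Prob(\tau(XF)\ge s)\le2\exp\Big(-(1-8b)\frac{N^2s^2}{2\kappa}\Big).
\]
\end{lemma}

Apply it with $F=\epsilon^2C$, $b^8=2\epsilon^2$ and $s=\epsilon^2\sqrt{\chi_N}$. The hypotheses hold for large $N$ once $\epsilon$ is small in terms of $\theta_0$. By \eqref{reduce}, $\liminf_N\R_N(D_*)\ge(1-8b)\chi\epsilon^4/(2\kappa)$, which completes (c). \hfill$\square$

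\section{Proof of Lemma \ref{lem:post}}\label{app:post}

This is a transport form of the classical Gaussian approximation to the spherical spin glass \cite{KTJ}. The posterior $\pi_B$ has density proportional to $\exp(\frac{N\theta_1}2y^*By)$ on the sphere.

Let $\mathcal G_N=\{B:\max_i|\lambda_i(B)-\gamma_i|\le\eta_N\}$. Choose $\eta_N\to0$ so slowly that $\Prob(B_1\in\mathcal G_N)\to1$, $\eta_N\sqrt N\to\infty$ and $|\tau(C)-1|\le\eta_N/2$. For $B\in\mathcal G_N$,
\[
\|C^{-1}-(1+\theta_1^2-\theta_1B)\|\le\eta_N.
\]
By Chebyshev's inequality, the shell $\mathcal E=\{z:\big||z|^2-1\big|\le\eta_N\}$ has $\Gamma_C(\mathcal E)\ge1/2$ for large $N$.

In polar coordinates $z=ty$, the density of $\Gamma_C$ is proportional to $t^{N-1}\exp(-\frac N2t^2y^*C^{-1}y)$. On $\mathcal E$ this is a constant times $\exp(\frac{N\theta_1}2y^*By+O(N\eta_N))$. Hence $\pi_B$ has density at most $e^{O(N\eta_N)}$ with respect to the law of $y$ under $\Gamma_C(\cdot\mid\mathcal E)$.

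Draw $y\sim\pi_B$, and then draw $t$ from its conditional law given $y$ under $\Gamma_C(\cdot\mid\mathcal E)$. We have $|ty-y|\le\eta_N$, and the law of $ty$ has density at most $2e^{O(N\eta_N)}$ with respect to $\Gamma_C$. By Theorem \ref{th:transport}(a), its squared distance from $\Gamma_C$ is $O(\eta_N)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:pin}}\label{app:pin}

We choose $\nu$ so that one Gaussian sample reveals almost nothing more about $C$. The idea is related to pinning and to entropy-efficient decompositions of measures \cite{Montanari,Eldan}. For laws with bounded density with respect to $\nu_0$, put
\[
\Phi(\nu)=\Big\|\int C\,d\nu\Big\|_2^2-N^{-3/2}\log\Big\|\frac{d\nu}{d\nu_0}\Big\|_\infty.
\]
Then $0\le\Phi(\nu_0)\le\sup\Phi\le p_+^2$. Choose $\nu$ with $\Phi(\nu)\ge\sup\Phi-N^{-1/2}$. It follows that $\log\|d\nu/d\nu_0\|_\infty\le(p_+^2+1)N^{3/2}$.

Draw $B\sim\nu$ and then $z\sim\Gamma_{C(B)}$. Let $\nu_z$ be the law of $B$ given $z$, and let $C_z=\int C\,d\nu_z$. For $C,C'\in\mathcal K$, the ratio of the densities of $\Gamma_C$ and $\Gamma_{C'}$ at $z$ is at most $(p_+/p_-)^{N/2}\exp(N|z|^2/(2p_-))$. By Bayes' rule,
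\[
\log\|d\nu_z/d\nu\|_\infty\le L'N(1+|z|^2)
\]
for some $L'=L'(\theta_1)$. The inequality $\Phi(\nu_z)\le\Phi(\nu)+N^{-1/2}$ now gives
\[
\|C_z\|_2^2-\|\hat C\|_2^2\le N^{-1/2}\big(1+L'(1+|z|^2)\big).
\]
Take expectations, using $\E C_z=\hat C$ and $\E|z|^2\le p_+$. This yields
\begin{equation}\label{pinned}
\E\|C_z-\hat C\|_2^2=O(N^{-1/2}).
\end{equation}

Given $B$, the vector $\xi=\sqrt N\hat C^{-1/2}z$ is centered Gaussian with covariance $\hat C^{-1/2}C\hat C^{-1/2}$. Gaussian integration by parts, followed by conditioning on $z$, shows that $\hat C^{-1/2}C_z\hat C^{-1/2}$ is a Stein kernel of $\xi$. By Theorem \ref{th:transport}(b), the squared distance of the law of $\xi$ from $\mathcal N(0,I)$ is at most $p_-^{-2}N\,\E\|C_z-\hat C\|_2^2$. Returning from $\xi$ to $z$ multiplies squared distances by at most $p_+/N$, and \eqref{pinned} finishes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:imp}}\label{app:imp}

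We use a conditioned second moment, in the manner of \cite{Perry,Banks}, to make success exponentially unlikely under a nearby prior. We then change the measure.

Fix $\beta\in(0,1)$ with $\theta_2^2\|\hat C\|_2^2\le1-\beta$ for large $N$. Let $\tilde\pi$ be $\Gamma_{\hat C}$ conditioned on
\[
\mathcal E=\{y:\ |y|^2\le2p_+,\ \ y^*\hat Cy\le(1+\beta)\|\hat C\|_2^2\}.
\]
Chebyshev's inequality gives $\Gamma_{\hat C}(\mathcal E)\ge1/2$ for large $N$. By Theorem \ref{th:transport}(a), $W_2(\pi,\tilde\pi)\to0$.

For fixed $y\in\mathcal E$ and $y'\sim\Gamma_{\hat C}$, the variable $\sqrt N\theta_2\langle y,y'\rangle$ is centered Gaussian with variance at most $1-\beta^2$. So for independent $y,y'\sim\tilde\pi$ and $q=\langle y,y'\rangle$,
\begin{equation}\label{mgf}
\E\exp\big((1+\beta^2)N\theta_2^2q^2/2\big)\le2\beta^{-2}.
\end{equation}
The likelihood ratio of $A+\theta_2yy^*$ with respect to $A$ is
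\[
\ell_y(B)=\exp\big(\tfrac{N\theta_2}2y^*By-\tfrac{N\theta_2^2}4|y|^4\big),
\]
and $\E_A\,\ell_y(A)\ell_{y'}(A)=e^{N\theta_2^2q^2/2}$.

Fix $\rho>0$. Let $m_B(dy)=\ell_y(B)\mathbf 1\{\langle\psi(B),y\rangle^2\ge\rho\}\,\tilde\pi(dy)$, and let $S(B)$ be its total mass. Then
\[
\iint q^2\,dm_B\,dm_B=\Big\|\int yy^*\,dm_B\Big\|_F^2\ge\rho^2S(B)^2.
\]
Since $q^2\le\rho^2/2+4p_+^2\mathbf 1\{q^2\ge\rho^2/2\}$, we obtain from \eqref{mgf}
\[
\E S(A)^2\le\frac{8p_+^2}{\rho^2}\,\E\Big[e^{N\theta_2^2q^2/2}\mathbf 1\{q^2\ge\rho^2/2\}\Big]\le\frac{16p_+^2}{\rho^2\beta^2}\,e^{-N\beta^2\theta_2^2\rho^2/4}.
\]

Couple $u\sim\pi$ and $y\sim\tilde\pi$, independently of $A$, so that $\E|u-y|^2\to0$. Let $P$ be the law of $(u,y,B)$ with $B=A+\theta_2uu^*$, and let $\tilde P$ be its law with $B=A+\theta_2yy^*$. The event $\mathcal A=\{\langle\psi(B),y\rangle^2\ge\rho\}$ has $\tilde P(\mathcal A)=\E S(A)\le e^{-c'N}$ for some $c'>0$ and all large $N$. Because $|y|$ is bounded,
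\[
\mathrm{KL}(P\|\tilde P)=\tfrac{N\theta_2^2}4\,\E\|uu^*-yy^*\|_F^2=o(N).
\]
Data processing gives $P(\mathcal A)\log(1/\tilde P(\mathcal A))\le\mathrm{KL}(P\|\tilde P)+\log2$, so $P(\mathcal A)\to0$. As $\rho$ is arbitrary and $\E|u-y|^2\to0$, the lemma follows. \hfill$\square$

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

We first record a standard bound. For deterministic symmetric $\Lambda$, fixed $\sigma>0$ and real $w>\lambda_1(\Lambda)$,
\begin{equation}\label{SF}
\lambda_1(\Lambda+\sigma A)\le w+\sigma^2\tau\big((w-\Lambda)^{-1}\big)+o_{\Prob}(1).
\end{equation}
To see this, let $g\sim\Gamma_I$. On the sphere, the increments of $x^*Ax$ have variance $\frac4N(1-\langle x,x'\rangle^2)$. This is at most $\frac4N|x-x'|^2$, the variance of the increments of $2\langle g,x\rangle$. The Sudakov--Fernique inequality gives
\[
\E\lambda_1(\Lambda+\sigma A)\le w+\E\max_{x\in\mathbb R^N}\big[2\sigma\langle g,x\rangle-x^*(w-\Lambda)x\big]=w+\sigma^2\tau\big((w-\Lambda)^{-1}\big).
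\]
Gaussian concentration then gives \eqref{SF}.

The decoder is a spectral method adapted to a prior covariance; see \cite{Aubin} for a related one. By \eqref{Cmom}, fix $s>1/\theta_2$ with $\|C\|_2^2-D\ge s^2$ for large $N$. Fix $\beta\in(0,1)$ with $(1-\beta)s\theta_2\ge1+3\beta$. Let $\bar H$ be $H$ with its eigenvalues clipped to $[p_-,p_+]$, and put
\[
Q=(1-\beta)\bar H/\|\bar H\|_2.
\]
Both $Q$ and $Q^{-1}$ have bounded norm. The decoder returns a leading eigenvector $\hat u$ of $B_2-Q^{-1}$.

Clipping is the Euclidean projection onto $\mathcal K$, which contains $C$. So on the event $\|C-H\|_2^2\le D$,
\[
2\tau(C\bar H)\ge s^2+\|\bar H\|_2^2\ge2s\|\bar H\|_2,
\]
and hence $\theta_2\tau(QC)\ge1+3\beta$. Given $(B_1,\omega)$, the matrix $Q$ is fixed and $u\sim\pi_{B_1}$. Lemma \ref{lem:post} therefore gives $u^*Qu-\tau(QC)\to0$ in probability. Since $A_2$ is independent of $(u,B_1,\omega)$, it suffices to treat deterministic sequences $(u,Q)$ with $\theta_2u^*Qu\ge1+2\beta$.

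Put $Z(w)=w+\tau((w+Q^{-1})^{-1})$ and $G(z)=(z+Q^{-1}-A_2)^{-1}$. For $\re w\ge0$ we have $|Z'(w)-1|\le\|Q\|_2^2\le1-\beta$. Let $t=\beta(p_-/p_+)^2$ and $z_0=Z(t)$. Then
\[
\theta_2u^*(t+Q^{-1})^{-1}u\ge1+\beta,\qquad z_0\ge Z(0)+\beta t.
\]
By \eqref{SF} with $\Lambda=-Q^{-1}$ and $w=0$, with probability tending to one,
\begin{equation}\label{gap}
\lambda_1(A_2-Q^{-1})\le z_0-\beta t/2.
\end{equation}

For fixed $y>0$ we have $\im Z(t+iy)\ge\beta y$ and $|Z(t+iy)-z_0|\le2y$. Theorem \ref{th:pastur} gives
\[
u^*G(Z(t+iy))u=u^*(t+iy+Q^{-1})^{-1}u+o_{\Prob}(1).
\]
On \eqref{gap}, both quadratic forms are Lipschitz in $y$ near zero, uniformly in $N$. Letting $y\downarrow0$ after $N\to\infty$ shows that $\theta_2u^*G(z_0)u>1$ with probability tending to one.

When this and \eqref{gap} hold, $G(z_0)$ is positive definite and $G(z_0)^{-1}-\theta_2uu^*$ has a negative eigenvalue. That is, $\lambda_1(B_2-Q^{-1})>z_0$. Evaluating the quadratic form at $\hat u$ and using \eqref{gap} gives $\theta_2\langle\hat u,u\rangle^2\ge\beta t/2$. Take $c_0=\beta t/2$. \hfill$\square$

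\section{Proof of Lemma \ref{lem:deconv}}\label{app:deconv}

Let $\mu$ be the image of $\msc$ under $p$; its support is $[p_-,p_+]$. We remove a free semicircular component of variance $D$ from $\mu$, by a conformal mapping argument of the kind used in \cite{Bercovici,Biane}. Write $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$, recall that $a=1+\theta^2$, and define
\[
z(\zeta)=p(\zeta+\zeta^{-1})=\frac{\zeta}{(\zeta-\theta)(1-\theta\zeta)},\qquad
g(\zeta)=\frac{(\zeta-\theta)(1-\theta\zeta)(a-\theta\zeta)}\theta.
\]
For nonreal $\zeta$ with $|\zeta|<1$ we have $G_{\msc}(\zeta+\zeta^{-1})=\zeta$. Together with $p(x')-p(x)=\theta(x'-x)p(x')p(x)$, this gives
\begin{equation}\label{Gmu}
G_\mu(z(\zeta))=g(\zeta).
\end{equation}

Put $f=z-Dg$, and set
\[
U(\zeta)=(a-2\theta\re\zeta)^2+\theta^2(1-|\zeta|^2),\qquad V(\zeta)=|\zeta-\theta|^2|1-\theta\zeta|^2.
\]
Direct calculation gives
\begin{equation}\label{ims}
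\im g=\frac{U}{\theta}\,\im\zeta,\qquad
\im f=\frac{\theta\,\im\zeta}{V}\Big(|\zeta|^2-1-\frac{DUV}{\theta^2}\Big).
\end{equation}
We have $U>0$ on the closed unit disc. That disc therefore lies in the open set $\{|\zeta|^2-1<DUV/\theta^2\}$. Let $\Omega$ be the component containing it. The defining inequality shows that $U>0$ on all of $\Omega$ and that $1/\theta\notin\overline\Omega$.

On a circle $|\zeta|=t>1$, both $U$ and $V$ are largest, and positive, at $\zeta=-t$. If $t$ is the maximizer in \eqref{D0}, the condition $D\le D_0(\theta)$ implies that this circle misses $\Omega$. So $\Omega$ is bounded.

The function $f$ is real on $\partial\Omega$, and its only pole in $\overline\Omega$ is a simple pole at $\theta$. The number of solutions of $f(\zeta)=w$ in $\Omega$, counted with multiplicity, is thus constant for $w\in\mathbb C^+$. It equals one for large $w$. So $f$ has a holomorphic inverse $f^{-1}:\mathbb C^+\to\Omega$.

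By \eqref{ims}, $g\circ f^{-1}$ maps $\mathbb C^+$ into the lower half-plane. Also $w\,g(f^{-1}(w))\to1$ as $w\to\infty$, because $fg\to1$ as $\zeta\to\theta$. By Nevanlinna's theorem, $g\circ f^{-1}=G_{\mu'}$ for a probability measure $\mu'$.

By \eqref{ims}, $f'<0$ on $[-1,1]\setminus\{\theta\}$. The image of this set is $(-\infty,f(-1)]\cup[f(1),\infty)$, and $G_{\mu'}$ continues analytically, with real values, across a neighborhood of that image in $\mathbb R$. Hence $\mu'$ has compact support in $(f(-1),f(1))$, and $G_{\mu'}(f(\pm1))=g(\pm1)$.

Let $H$ be diagonal, with entries in the support of $\mu'$ and empirical law tending to $\mu'$. For $|\zeta|<1$ and $\im\zeta<0$, the point $w=f(\zeta)\in\mathbb C^+$ satisfies $w+DG_{\mu'}(w)=z(\zeta)\in\mathbb C^+$. Theorem \ref{th:pastur} and \eqref{Gmu} show that the spectral law of $H+\sqrt DA$ tends to $\mu$ in probability. By \eqref{SF} with $w=f(1)$,
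\[
\lambda_1(H+\sqrt DA)\le f(1)+Dg(1)+o_{\Prob}(1)=p_++o_{\Prob}(1).
\]
The same bound applied to $-H$, with $w=-f(-1)$, gives $\lambda_N(H+\sqrt DA)\ge p_--o_{\Prob}(1)$. Since the support of $\mu$ is the whole interval $[p_-,p_+]$, the ordered eigenvalues converge uniformly to its quantiles $p(\gamma_i)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:tail}}\label{app:tail}

We may take $X=\operatorname{diag}(x_i)$ and $F=O^*\bar FO$, with $\bar F$ diagonal and $O$ Haar orthogonal. Let $\mathcal I=\{i:|x_i|>b^2/s\}$, so that
\[
|\mathcal I|\le Ns^2/b^4\le Nb^4.
\]
Let $X'$ be $X$ with the entries in $\mathcal I$ set to zero, and recall that $F^\circ=F-\tau(F)I$. By the Cauchy--Schwarz inequality,
\[
\tau(XF)=\tau(XF^\circ)\le\Big(\frac1N\sum_{i\in\mathcal I}F_{ii}^2\Big)^{1/2}+b^8\sqrt{|\mathcal I|/N}+\tau(X'F^\circ).
\]
The middle term is at most $bs$. So $\tau(XF)\ge s$ implies one of the events
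\[
\mathcal A_1=\Big\{\sum_{i\in\mathcal I}F_{ii}^2\ge N(1-2b)^2s^2\Big\},\qquad
\mathcal A_2=\{\tau(X'F^\circ)\ge bs\}.
\]

\subsection{Large entries}

Reveal the columns $o_i$ of $O$, $i\in\mathcal I$, one at a time. Given the earlier ones, $o_i$ is uniform on the unit sphere of a subspace of dimension $n\ge(1-b)N$. The compression $J$ of $\bar F$ to this subspace satisfies $0\preceq J\preceq I$ and $\Tr J\le b^8N$, and $F_{ii}=o_i^*Jo_i$.

For a positive definite $n\times n$ matrix $M$ and a uniform unit vector $o$, integration in polar coordinates gives $\E(o^*Mo)^{-n/2}=(\det M)^{-1/2}$. Hence, conditionally on the earlier columns,
\[
\E\big(1-(1-b)F_{ii}\big)^{-n/2}=\det\big(I-(1-b)J\big)^{-1/2}\le b^{-b^8N/2}.
\]
The last step uses $-\log(1-(1-b)x)\le x\log(1/b)$ on $[0,1]$. By the definition of $\kappa$,
\[
\big(1-(1-b)F_{ii}\big)^{-n/2}\ge\exp\big(N(1-b)^3F_{ii}^2/(2\kappa)\big).
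\]
Iterating over $\mathcal I$ and applying Markov's inequality gives
\[
\Prob(\mathcal A_1)\le\exp\Big(-\frac{N^2s^2}{2\kappa}\Big[(1-b)^3(1-2b)^2-\kappa b^4\log\frac1b\Big]\Big).
\]
The bracket is at least $1-8b$.

\subsection{Small entries}

We use the standard comparison of a Haar matrix with a Gaussian one; see \cite{Tropp}. Let $Y$ be $N\times N$ with independent $\mathcal N(0,1/N)$ entries. Realize $O$ through the polar decomposition $Y=OS$, in which $S=(Y^*Y)^{1/2}$ is independent of $O$.

The map $M\mapsto\E\,SMS$ commutes with orthogonal conjugation, so it acts on traceless symmetric matrices as a scalar $a_N$. Testing it on $e_1e_2^*+e_2e_1^*$ and using the quarter-circle law gives
\[
a_N=\E(S_{11}S_{22}+S_{12}^2)\ge\frac{\E(\Tr S)^2-N}{N(N-1)}\to\Big(\frac8{3\pi}\Big)^2.
\]
Thus $a_N\ge1/2$ for large $N$, and $\E[Y^*\bar F^\circ Y\mid O]=a_NF^\circ$.

Let $f_j$ be the eigenvalues of $F^\circ$. They satisfy $|f_j|\le1$, $\sum_jf_j=0$ and $\sum_jf_j^2\le b^8N$. Put $\lambda=s/(2b^2)$, so that $|\lambda x_i'f_j|\le1/2$. Jensen's inequality and the bound $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ give
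\[
\E\exp\Big(\frac{N^2}2\lambda a_N\tau(X'F^\circ)\Big)\le\prod_{i,j}(1-\lambda x_i'f_j)^{-1/2}\le\exp\Big(\frac{N^2s^2b^4}8\Big).
\]
By Markov's inequality and $b\le1/10$,
\[
\Prob(\mathcal A_2)\le\exp\Big(-\frac{N^2s^2}8\big(b^{-1}-b^4\big)\Big)\le\exp\Big(-\frac{N^2s^2}{2\kappa}\Big).
\]
Adding the two probabilities proves the lemma. \hfill$\square$

\end{document}
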